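\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathrsfs, natbib, enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\Xsf}{\mathsf X}
\newcommand{\Ysf}{\mathsf Y}
\newcommand{\Zsf}{\mathsf Z}
\newcommand{\Asf}{\mathsf A}
\newcommand{\Gsf}{\mathsf G}
\newcommand{\dD}{\mathscr D}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Dynamic Programming from One Sample of Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In many dynamic programs the law of motion is known, the shock distribution is not, and one sample of shocks must serve for every state and action. We show that monotonicity is enough to learn a policy from such data. We consider any well-posed program with $K < \infty$ state-action pairs and bounded values, whose aggregator is increasing in continuation values and respects stochastic dominance. A variant of value iteration returns, with high probability, a stationary policy whose true value is at least the $N$-period maxmin value over Hellinger balls of radius $\varepsilon$ around the true transition laws. It uses $O(\varepsilon^{-2} \ln^3 N \, \ln (NK/\varepsilon))$ independent shocks, regardless of the shock space and the preferences. In the worst case, order $\varepsilon^{-2} \ln K$ is necessary. Even for expected discounted rewards, there are problems on which sample average approximation needs a sample linear in the horizon and our method needs a polylogarithmic one. We give applications to risk-sensitive preferences with state-dependent discounting, quantile preferences, and nonlinear discounting.

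\smallskip
\noindent \textbf{Subject classification.} \emph{dynamic programming, recursive preferences, sample complexity}
\end{abstract}

\maketitle

\section{Introduction}

Dynamic programs in operations research and economics are often driven by exogenous shocks, such as demand, prices, productivity or interest rates. The effect of a given shock on inventory or wealth is known, but the distribution of the shock is not. The decision maker has one historical record, and must use it to evaluate every action in every state.

Preferences in these programs increasingly depart from expected discounted reward. Abstract dynamic programming treats the many variants together by retaining little besides order preservation \citep{Ber22, SS25}. \citet{SP25} develop this theory in ordered vector space and apply it to shock-driven models with risk-sensitive preferences, quantile preferences and nonlinear discounting. They take the shock distribution as given, and point to reinforcement learning with quantile preferences as a possibility. This raises a general question. Order preservation is what allows these programs to be solved. Does it also allow them to be learned?

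The obstacle is reuse of data. After one step of value iteration, the function being integrated depends on the sample used to integrate it. One can draw a fresh batch at each step \citep{HJK16}, but $N$ steps then require $N$ batches. Alternatively, one can treat the empirical distribution as the truth. This is sample average approximation (SAA), and we show below that it can overfit badly.

In this paper we show that $\log_2 N + 1$ batches are enough. Take a well-posed program with a finite set $\Gsf$ of state-action pairs and bounded, nonnegative values. Suppose that its aggregator is increasing in continuation values and respects first order stochastic dominance. Let $R_\varepsilon$ be the Bellman operator of an agent who knows the true transition laws but guards against perturbations of Hellinger size $\varepsilon$. From
\begin{equation}\label{eq:n}
    n = O\left( \frac{\ln^3 N}{\varepsilon^2} \, \ln \frac{N |\Gsf|}{\varepsilon \delta} \right)
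\end{equation}
independent shocks we compute a stationary policy $\hat\sigma$ and a function $\hat w$ such that, with probability at least $1-\delta$,
\begin{equation*}
    R_\varepsilon^N 0 \leq \hat w \leq v_{\hat\sigma}
\end{equation*}
(Theorem~\ref{t:main}). Here $v_{\hat\sigma}$ is the lifetime value of $\hat\sigma$ under the true distribution. Thus, up to truncation at horizon $N$, not knowing the distribution costs no more than slightly distrusting it. No continuity, concavity or contraction property is needed, and the shock space is arbitrary. In the worst case, every procedure with this guarantee needs order $\varepsilon^{-2} \ln |\Gsf|$ shocks (Theorem~\ref{t:lower}).

What the radius $\varepsilon$ costs in utility depends on preferences, and this cost can grow with the horizon. We bound it in finite-state versions of the three applications mentioned above. Let $L = 1/(1-\beta)$ denote the effective horizon.
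\begin{enumerate}
    \item For risk-sensitive preferences with positive rewards and state-dependent discounting, we bound the relative loss of the learned policy. The discount factor may exceed one in some states, provided a spectral radius condition holds and a bound on values is known.
    \item For recursive $\tau$-quantile preferences \citep{dCG19}, the learned policy attains the optimal value at level $\tau - \varepsilon$, up to any given tolerance. It needs $\varepsilon^{-2}$ shocks, up to logarithmic factors, with only polylogarithmic dependence on $L$. In contrast, SAA can need order $|\Gsf|^{1/4}$ shocks, even when it is made robust with any radius up to $1/4$.
    \item For linear or contracting nonlinear discounting with rewards in $[0,1]$, a loss of $\Delta$ per period needs $\Lambda/\Delta^2$ shocks, up to logarithmic factors. Here $\Lambda \geq 1$ is a known bound on the span of the value function. We give a job search problem with $\Lambda = 1$ in which SAA fails unless $n > L/8$, while our method succeeds with $n = O(\ln^4 L)$.
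\end{enumerate}
We also treat nonexpansive problems on $[0,1]^D$ with finitely many actions, where the sample size is linear in $D$.

Most earlier sample complexity results assume a generative model, which supplies independent draws for each state-action pair. For expected rewards, solving the empirical model is then optimal \citep{AMK13, AKY20, LWCC24, ZC24}. Bounds for particular recursive risk measures appear in \citet{DKZ25}, \citet{MT25, MT26} and \citet{BMT26}. The leave-one-out arguments behind the optimal policy bounds need independence across pairs, and the job search example shows that their conclusion can fail without it. Variance-reduced methods \citep{SWWYY18, JKSW24, LBC25} use fresh draws and are better suited to shared data. However, they rely on linearity of expectation, and their bounds contain a term at least quadratic in the horizon or the span. The Q-learning method of \citet{HDDGP24} concerns a quantile of total return, which is a different objective from the recursive one.

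For shared shocks and expected rewards, \citet{WSSW24} obtain regret bounds that grow with the effective dimension of the shock distribution. \citet{MS25} prove central limit theorems for SAA, and \citet{KPA25} study its out-of-sample performance. General methods for answering adaptively chosen queries can also be applied to value iteration \citep{DFHPRR15, BNSSSU16}. Their sample size either grows like the square root of the number of queries, or grows with the shock space and scales as $\varepsilon^{-3}$. The square root is unavoidable for arbitrary queries on large spaces \citep{SU15}. \citet{ZH19} obtain better bounds when the query process is contractive. To our knowledge, it has not been observed before that order preservation can play this role.

The idea of the proof is to run value iteration out of time order. By monotonicity, the iterates of an empirical operator are trapped between two deterministic orbits, so one batch gives accurate values however often it is reused. It need not give iterates that are consistent with each other under the true law, and this consistency is what a policy requires. We therefore use the first batch to fix only the iterate at time $N/2$. The second batch fixes the iterates at $N/4$ and $3N/4$, and so on. Each round gives up a little of the radius $\varepsilon$. This concession is made at all dates at once, so it accumulates over $\log_2 N$ rounds and not over $N$ periods.

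Several ingredients are borrowed. The midpoint recursion is in the spirit of \citet{Sav70}. \citet{SWWYY18} certify learned policies through subsolutions. The operator $R_\varepsilon$ comes from robust dynamic programming \citep{Iye05, NEG05}, and divergence balls that shrink at the parametric rate are familiar from static optimization \citep{DN19, Lam19}.

Section~\ref{s:pre} collects preliminaries. Section~\ref{s:adp} describes the model and the algorithm. Section~\ref{s:fp} studies random order preserving operators, and Section~\ref{s:opt} derives the main guarantees. Applications are in Section~\ref{s:app}.

\section{Preliminaries}\label{s:pre}

This section fixes notation and proves two facts about distributions. Until Section~\ref{ss:cont}, $\Xsf$ is a finite set. The symbol $\|\cdot\|$ denotes the supremum norm.

\subsection{Order}

Let $V = [0,b]$ be an order interval in a Riesz space. A self-map $S$ on $V$ is \textbf{order preserving} if $v \leq w$ implies $Sv \leq Sw$. We write $S \leq S'$ if $Sv \leq S'v$ for all $v$. For order preserving maps, this inequality passes to iterates. We call $w$ a \textbf{subsolution} for $S$ if $w \leq Sw$.

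Suppose that $V \subset \RR^\Xsf$ has the pointwise order and $S$ is order preserving. If $w$ is a subsolution, then $S$ has a fixed point in $[w,b]$ by the Knaster--Tarski theorem. In particular, $S$ has a fixed point, and
\begin{equation}\label{eq:ks}
    \text{if $\bar v$ is the only fixed point of $S$, then } w \leq Sw \implies w \leq \bar v.
\end{equation}

\subsection{Distributions}

Let $\dD$ be the set of distributions on $\Xsf$, and write $pf = \sum_x f(x) p(x)$. The \textbf{Hellinger angle} is
\begin{equation*}
    d(p,q) = \arccos \sum_x \sqrt{p(x) q(x)} \qquad (p, q \in \dD).
\end{equation*}
This is the angle between the unit vectors $\sqrt p$ and $\sqrt q$. Hence $d$ is a metric and $\|\sqrt p - \sqrt q\|_2 \leq d(p,q)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dp}
    d(pK, qK) \leq d(p,q) \quad \text{for every stochastic matrix } K,
\end{equation}
square or not. Since $\sin^2$ is $1$-Lipschitz, it follows that
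\begin{equation}\label{eq:set}
    |p(A) - q(A)| \leq \big| \arcsin \sqrt{p(A)} - \arcsin \sqrt{q(A)} \big| \leq d(p,q)
    \qquad (A \subset \Xsf).
\end{equation}
Given $v \in \RR^\Xsf$, we write $p \preceq_v q$ if $p\{v \geq t\} \leq q\{v \geq t\}$ for all $t \in \RR$.

\begin{lemma}\label{l:move}
    If $p \preceq_v q$ and $q' \in \dD$, then there is a $p' \in \dD$ with $p' \preceq_v q'$ and $d(p',p) \leq d(q',q)$.
\end{lemma}

\begin{proof}
    List $\Xsf$ in increasing order of $v$, and generate $X \sim p$ and $X' \sim q$ by inversion from one uniform draw. Then $v(X) \leq v(X')$ almost surely. Let $K(x,\cdot)$ be the law of $X$ given $X' = x$ when $q(x) > 0$, and the point mass at $x$ otherwise. Then $qK = p$, and a transition under $K$ never raises $v$. Set $p' = q'K$ and apply \eqref{eq:dp}.
\end{proof}

\subsection{Empirical Distributions}

An empirical distribution is far from the truth in the metric $d$ when the truth is spread over many more points than the sample. Nevertheless, for each fixed $v$, it is likely to lie between two distributions that are close to the truth. The proof uses the description of convex minorants in \citet{Spi56} and \citet{GP83}, and we derive the part that we need.

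\begin{lemma}\label{l:emp}
    Fix $v \in \RR^\Xsf$, $p \in \dD$ and $\eta \in (0,1]$. Let $\hat p$ be the empirical distribution of $n$ independent draws from $p$. With probability at least $1 - 2(n+2)^2 e^{-n\eta^2/5}$, there exist $p^-, p^+ \in \dD$ such that
    \begin{equation*}
        p^- \preceq_v \hat p \preceq_v p^+ \quad \text{and} \quad d(p^\pm, p) \leq \eta.
    \end{equation*}
\end{lemma}

\begin{proof}
    We construct $p^-$ with half of the stated failure probability. Replacing $v$ by $-v$ then gives $p^+$.

    Let $\pi \colon [0,1] \to \Xsf$ be a step function that sends the uniform law to $p$ and makes $v \circ \pi$ increasing. Let $E_1, \ldots, E_{n+1}$ be independent standard exponentials, with partial sums $S_i$ and $S_0 = 0$. The ratios $S_i/S_{n+1}$, $1 \leq i \leq n$, are distributed as uniform order statistics. We may therefore take $\hat p$ to be the empirical law of the points $\pi(S_i/S_{n+1})$.

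    Let $C$ be the greatest convex function on $[0,n]$ with $C(i) \leq S_i$ for $i = 0, \ldots, n$. It is increasing and piecewise linear, with $C(0) = 0$ and $C(n) = S_n$. Let its pieces have widths $k_1, \ldots, k_J$ and heights $Y_1, \ldots, Y_J$. Take an independent $U$ that is uniform on $(0,n]$, and let $p^-$ be the law of $\pi(C(U)/S_{n+1})$ given the exponentials. Since $C(U) \leq S_{\lceil U \rceil}$, we have $p^- \preceq_v \hat p$.

    Cut $[0,1]$ into consecutive intervals with lengths proportional to $Y_1, \ldots, Y_J, E_{n+1}$. The law of $C(U)/S_{n+1}$ is uniform within each interval, with masses proportional to $k_1, \ldots, k_J, 0$. By \eqref{eq:dp}, $d(p^-,p)$ is at most the angle $\phi$ between the vectors
    \begin{equation*}
        (\sqrt{k_1}, \ldots, \sqrt{k_J}, 0) \quad \text{and} \quad (\sqrt{Y_1}, \ldots, \sqrt{Y_J}, \sqrt{E_{n+1}}).
    \end{equation*}
    The first vector has length $\sqrt n$, so
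    \begin{equation}\label{eq:W}
        n \sin^2 \phi \leq W := E_{n+1} + \sum_{j} (\sqrt{Y_j} - \sqrt{k_j})^2 .
    \end{equation}

    We now bound $\EE e^{W/2}$. Let $G$ be a sum of $k$ independent standard exponentials. Chernoff's bound for the upper tail at $y \geq k$, or the lower tail at $0 < y \leq k$, is $\exp\{-(y - k - k \ln (y/k))\}$. Since $\ln x \leq 2(\sqrt x - 1)$, this is at most $\exp\{-(\sqrt y - \sqrt k)^2\}$. Hence $\PP\{(\sqrt G - \sqrt k)^2 > t\} \leq 2e^{-t}$. With $\psi(k,y) := \exp\{(\sqrt y - \sqrt k)^2/2\}$, we obtain
    \begin{equation*}
        \EE \psi(k,G) \leq 1 + \int_0^\infty e^{-t/2} \, dt = 3 .
    \end{equation*}
    Fix positive integers $k_1, \ldots, k_J$ with sum $n$. Cut $E_1, \ldots, E_n$ into consecutive blocks of these sizes, with sums $G_1, \ldots, G_J$. Up to a null event, the blocks are the pieces of $C$ exactly when (a) the slopes $G_j/k_j$ are strictly increasing and (b) within each block, the partial sums lie above their chord. Almost surely, exactly one cyclic shift of each block satisfies (b), namely the shift that starts where the partial sum minus the chord is least. Cyclic shifts preserve the joint law and the block sums. So, given the sums, (b) has probability $\prod_j 1/k_j$. Therefore
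    \begin{equation*}
        \EE e^{(W - E_{n+1})/2}
        = \sum_J \sum_{k_1 + \cdots + k_J = n} \EE \Big[ 1_{\text{(a)}} \prod_j \frac{\psi(k_j, G_j)}{k_j} \Big]
        = \sum_J \frac{1}{J!} \sum_{k_1 + \cdots + k_J = n} \prod_j \frac{\EE \psi(k_j, G_j)}{k_j}.
    \end{equation*}
    The second equality holds because, after summing over $(k_j)$, all $J!$ orderings of the slopes contribute equally. The right side is at most the coefficient of $t^n$ in $\exp(3 \sum_k t^k/k) = (1-t)^{-3}$, which is $(n+1)(n+2)/2$. As $E_{n+1}$ is independent of $C$ and $\EE e^{E_{n+1}/2} = 2$, we get $\EE e^{W/2} \leq (n+2)^2$.

    If $\phi > \eta$, then \eqref{eq:W} and $\sin^2 \eta \geq 2\eta^2/5$ give $W/2 \geq n \eta^2/5$. Markov's inequality completes the proof.
\end{proof}

\section{Dynamic Programs with Unknown Shocks}\label{s:adp}

This section describes the programs, the benchmark against which learned policies are measured, and the algorithm.

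\subsection{Definition and Properties}

At state $x \in \Xsf$ the agent chooses from a finite nonempty set $\Gamma(x)$. Let $\Gsf$ be the set of feasible pairs $g = (x,a)$. The next state is $F(g,\xi)$, where $F$ is measurable and the \textbf{shock} $\xi$ takes values in an arbitrary measurable space. Let $P_g \in \dD$ be the law of $F(g,\xi)$.

The value space is $V = [0,b] \subset \RR^\Xsf$. Preferences are described by an \textbf{aggregator} $B$. The number $B(x,a,v,p) \in [0,b(x)]$ is the value of action $a$ at $x$ when continuation values are $v \in V$ and the next state has law $p \in \dD$. A policy $\sigma$ selects an action $\sigma(x) \in \Gamma(x)$ at each $x$, and its policy operator is
\begin{equation*}
    (T_\sigma v)(x) = B(x, \sigma(x), v, P_{x,\sigma(x)}).
\end{equation*}

\begin{assumption}\label{a:main}
    The program has the following properties:
    \begin{enumerate}
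        \item $v \leq w$ implies $B(g,v,p) \leq B(g,w,p)$,
        \item $p \preceq_v q$ implies $B(g,v,p) \leq B(g,v,q)$, and
        \item each $T_\sigma$ has exactly one fixed point $v_\sigma$ in $V$.
    \end{enumerate}
\end{assumption}

Condition (iii) is \textbf{well-posedness}, and it is imposed only at the true shock distribution. Under Assumption~\ref{a:main}, Theorem~5.2 of \citet{SS25} shows that the lifetime values $v_\sigma$ have a greatest element $v^*$, and that $v^*$ is the unique fixed point of the Bellman operator $T = \bigvee_\sigma T_\sigma$.

\begin{example}\label{ex:ce}
    Let $r \colon \Gsf \to [0,1]$, $\beta \in (0,1)$ and $b \equiv L := 1/(1-\beta)$. Set $B(g,v,p) = r(g) + \beta \Phi(v,p)$, where $\Phi(v,p)$ is either the mean $pv$ or the quantile
    \begin{equation*}
        \Phi_\tau(v,p) = \min \{ t : p\{v \leq t\} \geq \tau \} \qquad (0 < \tau < 1).
    \end{equation*}
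    Both are monotone and commute with the addition of constants. Hence each $T_\sigma$ is a contraction and Assumption~\ref{a:main} holds.
\end{example}

The agent knows $F$ and $B$, and observes independent copies $\xi_1, \ldots, \xi_n$ of $\xi$. The \textbf{empirical law} $\hat P_g$ is the empirical distribution of $F(g,\xi_1), \ldots, F(g,\xi_n)$. These laws can depend on each other in any way across $g$. A generative model is the special case in which $\xi$ has an independent coordinate for each $g$. An \textbf{SAA policy} is a policy that is optimal when each $P_g$ is replaced by $\hat P_g$.

\begin{example}\label{ex:markov}
    As in Section~6 of \citet{SP25}, let $\Xsf = \Ysf \times \Zsf$ and $y' = H(y,a,z')$, where $z$ follows an exogenous Markov chain. Suppose that its transition matrix $\Pi$ is irreducible. Let $\xi$ have independent coordinates $\xi(z) \sim \Pi(z,\cdot)$, and put $F(y,z,a,\xi) = (H(y,a,\xi(z)), \xi(z))$. Given one path of the chain, let $\xi_i(z)$ be the state that follows the $i$-th visit to $z$. These $\xi_i$ are independent copies of $\xi$ \citep{Bil61}. So a single time series supplies the sample once it contains $n$ transitions from each exogenous state. No endogenous state needs to be visited.
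\end{example}

\subsection{Robust Values}

For $s \geq 0$, the \textbf{robust aggregator} and the \textbf{robust Bellman operator} are
\begin{equation*}
    B_s(g,v,p) = \inf_{q \in \dD, \; d(q,p) \leq s} B(g,v,q)
    \quad \text{and} \quad
    (R_s v)(x) = \max_{a \in \Gamma(x)} B_s(x,a,v,P_{x,a}).
\end{equation*}
Each $R_s$ is an order preserving self-map on $V$. It decreases in $s$, and $R_0 = T$. The function $R_s^N 0$ is the $N$-period maxmin value when an adversary can move every transition law by at most $s$.

\subsection{The Algorithm}\label{ss:alg}

Fix an integer $m \geq 1$, a radius $\varepsilon \in (0,1]$ and $\delta \in (0,1)$. Set
\begin{equation}\label{eq:par}
    N = 2^m, \qquad
    \eta = \frac{\varepsilon}{2m+2}, \qquad
    n_0 = \left\lceil \frac{60}{\eta^2} \ln \frac{N |\Gsf|}{\eta \delta} \right\rceil .
\end{equation}
Take $n = (m+1) n_0$ shocks, so that $n$ obeys \eqref{eq:n}. Split them into $m+1$ equal batches, and let $\hat P^k_g$ be the empirical law from batch $k$. For $k = 1, \ldots, m$, define
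\begin{equation}\label{eq:uhat}
    (\hat U_k v)(x) = \max_{a \in \Gamma(x)} B_{\varepsilon - (2k-1)\eta}(x,a,v,\hat P^k_{x,a}).
\end{equation}
\textbf{Bisection value iteration} (BVI) consists of the following steps.
\begin{enumerate}
    \item Set $w_0 = 0$. For $k = 1, \ldots, m$, let $\ell = 2^{m-k}$ and set
    \begin{equation}\label{eq:bis}
        w_j = \hat U_k^{\ell} \, w_{j-\ell} \quad \text{for } j = \ell, 3\ell, 5\ell, \ldots, N - \ell.
    \end{equation}
    \item Set $w = \bigvee_{j < N} w_j$ and $\hat q(g) = B_\eta(g,w,\hat P^{m+1}_g)$.
    \item Return $\hat w(x) = \max_a \hat q(x,a)$ and a policy $\hat\sigma$ that attains these maxima.
\end{enumerate}
For example, when $N = 8$, the first batch gives $w_4 = \hat U_1^4 0$. The second gives $w_2 = \hat U_2^2 0$ and $w_6 = \hat U_2^2 w_4$, and the third fills in the odd indices.

BVI performs $mN/2 + 1$ robust Bellman updates. In each of our applications, evaluating $B_s$ amounts to computing a quantile or optimizing a linear function over the convex set $\{q : d(q,p) \leq s\}$.

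\section{Fixed Point Results}\label{s:fp}

In this section we use random approximations of an operator to construct a subsolution, and hence a lower bound on its fixed point. Throughout, $V = [0,b]$ is an order interval in an arbitrary Riesz space. A \textbf{random operator} is a random element of a finite set of order preserving self-maps on $V$. Given order preserving self-maps $U \leq U'$, we say that $\hat U$ is \textbf{$\alpha$-bracketed} by $(U,U')$ if
\begin{equation*}
    \PP\{ Uv \leq \hat U v \leq U'v \} \geq 1 - \alpha \quad \text{for each fixed } v \in V.
\end{equation*}
This property says nothing directly about arguments $v$ that depend on $\hat U$.

\subsection{One Random Operator}

\begin{lemma}\label{l:orbit}
    If $\hat U$ is $\alpha$-bracketed by $(U,U')$, then $\hat U^\ell$ is $2\ell\alpha$-bracketed by $(U^\ell, (U')^\ell)$ for all $\ell \geq 1$.
\end{lemma}

\begin{proof}
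    Fix $v$. With probability at least $1 - 2\ell\alpha$, the bracketing inequalities hold at all of the deterministic points $U^i v$ and $(U')^i v$ with $0 \leq i < \ell$. On this event, if $U^i v \leq \hat U^i v \leq (U')^i v$ for some $i < \ell$, then
    \begin{equation*}
        U^{i+1} v \leq \hat U U^i v \leq \hat U^{i+1} v \leq \hat U (U')^i v \leq (U')^{i+1} v .
    \end{equation*}
    The claim follows by induction.
\end{proof}

Lemma~\ref{l:orbit} locates the iterates of $\hat U$. It does not imply the one-step inequalities $\hat U^{i+1} v \leq U' \hat U^i v$, which are what we need to build a subsolution.

\subsection{Bisection and Subsolutions}

The next theorem obtains all of the one-step inequalities from logarithmically many random operators.

\begin{theorem}\label{t:sub}
    Let $U_0 \leq U_1 \leq \cdots \leq U_m$ be order preserving self-maps on $V$. Let $\hat U_1, \ldots, \hat U_m$ be independent random operators such that $\hat U_k$ is $\alpha$-bracketed by $(U_{k-1}, U_k)$. Put $N = 2^m$ and $w_0 = 0$, define $w_1, \ldots, w_{N-1}$ by \eqref{eq:bis}, and let $w = \bigvee_{j<N} w_j$. Then, with probability at least $1 - mN\alpha$,
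    \begin{equation*}
        w \leq U_m w \quad \text{and} \quad U_0^N 0 \leq U_m w .
    \end{equation*}
\end{theorem}

\begin{proof}
    Consider round $k$, with $\ell = 2^{m-k}$, and let $j < N$ be an odd multiple of $\ell$. Since $j - \ell$ is a multiple of $2\ell$, the point $w_{j-\ell}$ is a function of $\hat U_1, \ldots, \hat U_{k-1}$ alone. Conditioning on these operators and applying Lemma~\ref{l:orbit}, we obtain
    \begin{equation}\label{eq:mid}
        U_{k-1}^\ell w_{j-\ell} \leq w_j \leq U_k^\ell w_{j-\ell}
    \end{equation}
    with probability at least $1 - 2\ell\alpha$. Round $k$ has $N/(2\ell)$ such indices. So, with probability at least $1 - mN\alpha$, \eqref{eq:mid} holds for every index in every round. We work on this event.

    Set $w_N := U_0^N 0$. This point appears only in the proof. We claim that, for $k = 0, \ldots, m$ and $\ell = 2^{m-k}$,
    \begin{equation}\label{eq:inv}
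        w_{i+\ell} \leq U_k^\ell w_i \quad \text{for } i = 0, \ell, 2\ell, \ldots, N - \ell.
    \end{equation}
    For $k = 0$ this is the definition of $w_N$. Suppose that it holds for $k-1$. If $i$ is an even multiple of $\ell$, then \eqref{eq:inv} is the second inequality in \eqref{eq:mid}, with $j = i + \ell$. If $i$ is an odd multiple of $\ell$, then the induction hypothesis and the first inequality in \eqref{eq:mid} give
    \begin{equation*}
        w_{i+\ell} \leq U_{k-1}^{\ell} U_{k-1}^{\ell} w_{i-\ell} \leq U_{k-1}^\ell w_i \leq U_k^\ell w_i .
    \end{equation*}
    This proves the claim.

    Taking $k = m$ yields $w_{i+1} \leq U_m w_i \leq U_m w$ for all $i < N$. Also $w_0 = 0 \leq U_m w$. Hence $U_m w$ is an upper bound of $w_0, \ldots, w_N$, and both conclusions follow.
\end{proof}

\section{Optimality}\label{s:opt}

We now return to the programs of Section~\ref{s:adp} and apply Theorem~\ref{t:sub} to robust Bellman operators with decreasing radii.

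\subsection{The Main Guarantee}

\begin{lemma}\label{l:br}
    Let (i) and (ii) of Assumption~\ref{a:main} hold. Fix $v \in V$ and $s \geq 0$, and let $\hat P_g$ be the empirical laws from $n_0$ shocks. Put $\alpha = 2|\Gsf|(n_0+2)^2 e^{-n_0\eta^2/5}$. With probability at least $1 - \alpha$,
    \begin{equation*}
        B_{s+2\eta}(g,v,P_g) \leq B_{s+\eta}(g,v,\hat P_g) \leq B_s(g,v,P_g) \quad \text{for all } g \in \Gsf.
    \end{equation*}
\end{lemma}

\begin{proof}
    By Lemma~\ref{l:move} and (ii), $p \preceq_v q$ implies $B_t(g,v,p) \leq B_t(g,v,q)$ for every $t \geq 0$. By the triangle inequality, $d(p,q) \leq \eta$ implies $B_{t+\eta}(g,v,p) \leq B_t(g,v,q)$. Fix $g$, and suppose that $p^\pm$ exist as in Lemma~\ref{l:emp} for $p = P_g$. Suppressing the arguments $(g,v)$, we get
    \begin{equation*}
        B_{s+2\eta}(P_g) \leq B_{s+\eta}(p^-) \leq B_{s+\eta}(\hat P_g) \leq B_{s+\eta}(p^+) \leq B_s(P_g).
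    \end{equation*}
    A union bound over $g$, which needs no independence across pairs, completes the proof.
\end{proof}

\begin{theorem}\label{t:main}
    If Assumption~\ref{a:main} holds, then, with probability at least $1-\delta$, the output of BVI satisfies
    \begin{equation}\label{eq:main}
        R_\varepsilon^N 0 \leq \hat w \leq T_{\hat\sigma} \hat w \leq v_{\hat\sigma} .
    \end{equation}
\end{theorem}

\begin{proof}
    Let $U_k = R_{\varepsilon - 2k\eta}$ for $k = 0, \ldots, m$. These operators increase with $k$, from $U_0 = R_\varepsilon$ to $U_m = R_{2\eta}$. The operators in \eqref{eq:uhat} are order preserving and independent. Each takes finitely many values, because $\Xsf$ and $\Gsf$ are finite. By Lemma~\ref{l:br} with $s = \varepsilon - 2k\eta$, the operator $\hat U_k$ is $\alpha$-bracketed by $(U_{k-1},U_k)$. Theorem~\ref{t:sub} now shows that, with probability at least $1 - mN\alpha$,
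    \begin{equation}\label{eq:s1}
        w \leq R_{2\eta} w \quad \text{and} \quad R_\varepsilon^N 0 \leq R_{2\eta} w .
    \end{equation}

    The last batch is independent of $w$. Applying Lemma~\ref{l:br} with $s = 0$, conditionally on $w$, we find that $B_{2\eta}(g,w,P_g) \leq \hat q(g) \leq B(g,w,P_g)$ for all $g$, with probability at least $1-\alpha$. Maximizing the first inequality over actions and evaluating the second at $\hat\sigma$ gives
    \begin{equation}\label{eq:s2}
        R_{2\eta} w \leq \hat w \leq T_{\hat\sigma} w .
    \end{equation}
    From \eqref{eq:s1} and \eqref{eq:s2} we get $R_\varepsilon^N 0 \leq \hat w$ and $w \leq \hat w$. Hence $\hat w \leq T_{\hat\sigma} w \leq T_{\hat\sigma} \hat w$. By \eqref{eq:ks} we have $\hat w \leq v_{\hat\sigma}$, and so $T_{\hat\sigma} \hat w \leq v_{\hat\sigma}$.

    It remains to check that $(mN+1)\alpha \leq \delta$. We have $\eta \leq 1/4$ and $mN + 1 \leq N/(2\eta)$. Maximizing $x^2 e^{-x\eta^2/10}$ over $x \geq 0$ shows that $(n_0+2)^2 e^{-n_0\eta^2/10} \leq 55 \eta^{-4}$. By \eqref{eq:par} and $N \geq 2$,
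    \begin{equation*}
        (mN+1)\alpha
        \leq \frac{55 N |\Gsf|}{\eta^5} \, e^{-n_0\eta^2/10}
        \leq \frac{55 N |\Gsf|}{\eta^5} \left( \frac{\eta\delta}{N|\Gsf|} \right)^6
        \leq \frac{55 \eta \delta}{N^5} \leq \delta . \qedhere
    \end{equation*}
\end{proof}

Since $\hat w$ is computed from the data, the agent obtains both a policy and a lower confidence bound on its value, valid at all states simultaneously.

\subsection{Concave and Contracting Programs}

Under concavity or contractivity, the $N$-period benchmark approaches the infinite horizon one geometrically. The argument in the concave case is standard; see \citet{Du90}.

\begin{theorem}\label{t:cc}
    Let (i) and (ii) of Assumption~\ref{a:main} hold. In each of the following cases, (iii) also holds and $R_\varepsilon$ has a unique fixed point $v_\varepsilon$.
    \begin{enumerate}[label={\upshape (\alph*)}]
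        \item Each $B(g,\cdot,p)$ is concave, and $B(x,a,0,p) \geq \lambda b(x)$ for a constant $\lambda \in (0,1]$. In this case \eqref{eq:main} implies $\hat w \geq (1 - e^{-\lambda N}) v_\varepsilon$.
        \item $|B(g,v,p) - B(g,w,p)| \leq \beta \|v-w\|$ for a constant $\beta < 1$. In this case \eqref{eq:main} implies $\hat w \geq v_\varepsilon - \beta^N \|b\|$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Let $S$ be $R_\varepsilon$ or a policy operator. In case (a), infima of concave functions are concave, so
    \begin{equation}\label{eq:star}
        S(tv) \geq t Sv + (1-t) \lambda b \qquad (v \in V, \; 0 \leq t \leq 1).
    \end{equation}
    (For $S = R_\varepsilon$, use an action that is maximizing at $v$.) Let $\bar v$ be any fixed point of $S$. If $S^k 0 \geq t \bar v$, then \eqref{eq:star} gives $S^{k+1} 0 \geq (t + (1-t)\lambda) \bar v$. By induction, $(1 - (1-\lambda)^k) \bar v \leq S^k 0 \leq \bar v$ for all $k$. This proves uniqueness and the stated bound. In case (b), $S$ is a contraction of modulus $\beta$, and the claims follow from Banach's theorem.
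\end{proof}

\subsection{A Lower Bound}

The factor $\varepsilon^{-2} \ln |\Gsf|$ in \eqref{eq:n} cannot be improved.

\begin{theorem}\label{t:lower}
    For each integer $K \geq 8$ there is a program with $|\Gsf| = K+2$ that satisfies Assumption~\ref{a:main} for every shock distribution and has the following property. Let $\varepsilon \in (0,1/4]$ and $N \geq 2$. Any procedure that achieves $v_{\hat\sigma} \geq R_\varepsilon^N 0$ with probability at least $2/3$ under every shock distribution needs $n \geq (\ln K)/(48\varepsilon^2)$.
\end{theorem}

\begin{proof}
    Use the quantile aggregator of Example~\ref{ex:ce} with $\beta = \tau = 1/2$. There are three states. The end state is absorbing and pays $0$. The prize state pays $1$ and leads to the end state. The initial state $o$ pays $0$ and has $K$ actions. The shock lies in $\{0,1\}^K$, and action $a$ leads to the prize state if $\xi(a) = 1$ and to the end state otherwise. Thus action $a$ is worth $1/2$ if its success probability exceeds $1/2$, and is worth $0$ otherwise.

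    Let $\mu_0$ be uniform on $\{0,1\}^K$. Obtain $\mu_i$ from $\mu_0$ by raising the mean of coordinate $i$ to $1/2 + 2\varepsilon$. Under $\mu_i$, \eqref{eq:set} gives $(R_\varepsilon^N 0)(o) = 1/2$, so the procedure must choose action $i$ with probability at least $2/3$. The Kullback--Leibler divergence of $\mu_i$ from $\mu_0$ is at most their chi-square divergence, which is $16\varepsilon^2$. Fano's inequality gives $2/3 \leq (16 n \varepsilon^2 + \ln 2)/\ln K$. Since $\ln 2 \leq (\ln K)/3$, the claim follows.
\end{proof}

\section{Applications}\label{s:app}

We now convert Theorem~\ref{t:main} into bounds on lost utility. When we require $N \geq c$, we take $N$ to be the least power of two that is at least $\max\{c,2\}$. The sample size is always the one in Section~\ref{ss:alg}.

\subsection{Risk-Sensitive Preferences}

Consider Example~\ref{ex:markov} with rewards $0 < \underline r \leq r \leq \bar r$, risk parameter $\theta < 0$ and discount factors $0 < \beta(z) \leq \bar\beta$. We allow $\bar\beta > 1$.

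\begin{assumption}\label{a:rs}
    The matrix $A(z,z') = \beta(z) \Pi(z,z')$ has spectral radius below one, and the agent knows a constant $b$ that bounds the vector $b_0 := \bar r (I - A)^{-1} \mathbf 1$.
\end{assumption}

We use the aggregator
\begin{equation*}
    B(g,v,p) = \min \left\{ b, \; r(g) + \frac{\beta(z)}{\theta} \ln \big( p \, e^{\theta v} \big) \right\}.
\end{equation*}
It satisfies (i) and (ii) of Assumption~\ref{a:main}. It is concave in $v$ by H\"older's inequality, so case (a) of Theorem~\ref{t:cc} applies with $\lambda = \underline r / b$. The cap at $b$ does not change lifetime values. Indeed, by Jensen's inequality, each uncapped policy operator maps $[0,b_0]$ into itself. It therefore has a fixed point there, and this point is also fixed by $T_\sigma$.

\begin{proposition}\label{p:rs}
    Let Assumption~\ref{a:rs} hold and fix $\Delta \in (0,1)$. If BVI is run with
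    \begin{equation*}
        \varepsilon = \min \left\{ 1, \; \frac{\Delta \underline r |\theta|}{4 \bar\beta} e^{-|\theta| b/2} \right\}
        \quad \text{and} \quad
        N \geq \frac{b}{\underline r} \ln \frac{2}{\Delta},
    \end{equation*}
    then $v_{\hat\sigma} \geq \hat w \geq (1-\Delta) v^*$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
    Let $f = e^{\theta v^*}$, which takes values in $[e^{-|\theta| b}, 1]$. If $d(q,p) \leq \varepsilon$, then the triangle inequality for $\|\cdot\|_2$ gives
    \begin{equation*}
        \sqrt{qf} \leq \sqrt{pf} + \varepsilon \leq \sqrt{pf} \, \big(1 + \varepsilon e^{|\theta| b/2}\big).
    \end{equation*}
    Taking logarithms, we obtain
    \begin{equation*}
        B(g,v^*,q) \geq B(g,v^*,p) - \frac{2 \bar\beta \varepsilon}{|\theta|} e^{|\theta| b/2} \geq B(g,v^*,p) - \frac{\Delta \underline r}{2}.
    \end{equation*}
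    Hence $R_\varepsilon v^* \geq v^* - \Delta \underline r/2$. With $t = 1 - \Delta/2$, \eqref{eq:star} now gives $R_\varepsilon(tv^*) \geq tv^*$. So $v_\varepsilon \geq tv^*$ by \eqref{eq:ks}. Theorems~\ref{t:main} and~\ref{t:cc} yield $\hat w \geq t^2 v^* \geq (1-\Delta) v^*$.
\end{proof}

The estimated chains need not satisfy the spectral radius condition. The sample size contains the factor $e^{|\theta| b}$. An exponential factor of this kind is unavoidable even with constant discounting and a generative model \citep{MT25}.

\subsection{Quantile Preferences}

Consider the quantile aggregator of Example~\ref{ex:ce}, and let $v^*_\tau$ be its value function at level $\tau$. For $0 \leq s < \arcsin\sqrt\tau$, put $\tau_s = \sin^2(\arcsin \sqrt\tau - s)$.

\begin{lemma}\label{l:q}
    For such $s$, we have $B_s(g,v,p) = r(g) + \beta \Phi_{\tau_s}(v,p)$.
\end{lemma}

\begin{proof}
    If $d(q,p) \leq s$ and $q\{v \leq t\} \geq \tau$, then $p\{v \leq t\} \geq \tau_s$ by \eqref{eq:set}. Hence $\Phi_\tau(v,q) \geq \Phi_{\tau_s}(v,p)$.

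    For the converse, let $A = \{v \leq \Phi_{\tau_s}(v,p)\}$, so that $p(A) \geq \tau_s > 0$. If $p(A) \geq \tau$, take $q = p$. Otherwise, rescale $p$ on $A$ and on its complement to obtain a distribution $q$ with $q(A) = \tau$. Then $d(q,p) = \arcsin\sqrt\tau - \arcsin\sqrt{p(A)} \leq s$. In both cases $\Phi_\tau(v,q) \leq \Phi_{\tau_s}(v,p)$.
\end{proof}

Thus each step of BVI is an ordinary quantile Bellman update on a stored batch, at a level that rises toward $\tau$ from one batch to the next.

\begin{proposition}\label{p:q}
    Fix $\varepsilon \in (0,\tau)$ and $\Delta \in (0,1)$. If BVI is run with radius $\varepsilon$ and $N \geq L \ln (L/\Delta)$, then, with probability at least $1-\delta$,
    \begin{equation*}
        v_{\hat\sigma} \geq \hat w \geq v^*_{\tau - \varepsilon} - \Delta,
    \end{equation*}
    where $v_{\hat\sigma}$ is evaluated at level $\tau$.
\end{proposition}

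\begin{proof}
    Since $\varepsilon < \tau \leq \arcsin\sqrt\tau$, Lemma~\ref{l:q} gives $v_\varepsilon = v^*_{\tau_\varepsilon}$. Quantiles increase with their level, and $\tau_\varepsilon \geq \tau - \varepsilon$. So $v^*_{\tau-\varepsilon}$ is a subsolution for $R_\varepsilon$, and hence $v^*_{\tau-\varepsilon} \leq v_\varepsilon$. Now apply Theorem~\ref{t:main} and case (b) of Theorem~\ref{t:cc}.
\end{proof}

Some shift in the level is necessary. Letting $\varepsilon \to 0$ in the proof of Theorem~\ref{t:lower} shows that no finite sample guarantees a small loss relative to $v^*_\tau$ under all shock distributions.

One might hope to avoid bisection by solving a single robust program on the whole sample. Call a policy \textbf{$s$-robust SAA} if it is optimal when $B$ is replaced by $B_s$ and each $P_g$ by $\hat P_g$. The case $s = 0$ is ordinary SAA.

\begin{proposition}\label{p:qfail}
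    Let $\tau = 3/4$ and $\beta = 0.9$. There are quantile programs with arbitrarily large $|\Gsf|$, each with a state $o$, such that the following statements hold.
    \begin{enumerate}
        \item If $n \leq |\Gsf|^{1/4}/6$, then, with probability at least $31/32$, every $s$-robust SAA policy with $0 \leq s \leq 1/4$ has true value at most $0.01$ at $o$.
        \item With $n = O(\ln (|\Gsf|/\delta))$, BVI achieves $v_{\hat\sigma}(o) \geq 0.4$ with probability at least $1-\delta$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    Let $M \geq 16$ and let $\xi$ be uniform on $\{1, \ldots, M\}$. We use a prize state and an end state as in Theorem~\ref{t:lower}. Other rewards are zero unless stated. At $o$, the agent chooses $j \in \{0, \ldots, M\}$, receives $(M-j)/(100M)$ and moves to $h_j$. From $h_j$ she moves to $c_{j,\xi}$. At $c_{j,z}$ she has three actions:
    \begin{itemize}
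        \item \emph{stop}, which pays $1/2$ and leads to the end state,
        \item \emph{return}, which leads to $h_j$, and
        \item \emph{bet}, which leads to the prize state if $\xi \leq j$ or $\xi = z$, and to the end state otherwise.
    \end{itemize}
    Then $|\Gsf| = 3M^2 + 5M + 4 \leq 4M^2$. By Lemma~\ref{l:q}, $R_1$ is a quantile Bellman operator, and stopping gives $(R_1^4 0)(o) \geq \beta^2/2 > 0.4$. So (ii) follows from Theorem~\ref{t:main} with $N = 4$ and $\varepsilon = 1$.

    For (i), note that $n \leq \sqrt M/4$. The sampled shocks are therefore distinct with probability at least $1 - n^2/(2M) \geq 31/32$. Assume that they are. Since $\tau_s > 1/2$, the empirical $\tau_s$-quantile is the $k$-th largest of $n$ values for some $k$ with $1 \leq k \leq (n+1)/2$. Let $j^*$ be the $(k-1)$-th smallest sampled shock, or $0$ if $k = 1$.

    Let $\hat v$ be the value function of the robust empirical program. A bet at $c_{j,z}$ is worth $\beta$ if at least $k$ sampled shocks lie in $\{1, \ldots, j\} \cup \{z\}$, and $0$ otherwise. Returning only adds discounting, so $\hat v(h_j) \leq \beta^2$ for all $j$. If $j < j^*$, every bet is worthless and $\hat v(h_j) = \beta/2$. If $j = j^*$, the bet is worth $\beta$ exactly when $z$ is one of the $n - k + 1 \geq k$ sampled shocks above $j^*$. Hence $\hat v(h_{j^*}) = \beta^2$.

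    The reward at $o$ is strictly decreasing in $j$, and $\beta^3 > \beta^2/2 + 0.01$. So any optimal policy $\sigma$ for this program chooses $j^*$ at $o$. Since $\beta^3 > 1/2$, it also returns at $c_{j^*,z}$ for every $z$ outside the sample. Such $z$ have true probability $1 - n/M \geq 3/4$. Therefore $v_\sigma(h_{j^*}) \leq \beta^2 v_\sigma(h_{j^*})$, which gives $v_\sigma(h_{j^*}) = 0$ and $v_\sigma(o) \leq 0.01$.
\end{proof}

\subsection{Nonlinear Discounting}

Let $r \colon \Gsf \to [0,1]$. Let $\varphi \colon \RR_+ \to \RR_+$ be increasing and $\beta$-Lipschitz, with $\varphi(0) = 0$ and $\beta < 1$. Set $b \equiv L = 1/(1-\beta)$ and
\begin{equation*}
    B(g,v,p) = r(g) + \sum_{x'} \varphi(v(x')) \, p(x').
\end{equation*}
Case (b) of Theorem~\ref{t:cc} applies. The choice $\varphi(t) = \beta t$ gives expected discounted reward. Let $\Lambda \in [1,L]$ be a known bound on $\max v^* - \min v^*$. The choice $\Lambda = L$ is always valid.

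\begin{lemma}\label{l:var}
    If $0 \leq f \leq \Lambda$ and $d(p,q) \leq \varepsilon$, then $|pf - qf| \leq 2\varepsilon \sqrt{\Var_q f} + \varepsilon^2 \Lambda$.
\end{lemma}

\begin{proof}
    Put $h = \sqrt p - \sqrt q$ and $f_0 = f - qf$. Then $pf - qf = 2 \sum_x h \sqrt q f_0 + \sum_x h^2 f_0$. Apply the Cauchy--Schwarz inequality, using $\|h\|_2 \leq \varepsilon$ and $|f_0| \leq \Lambda$.
\end{proof}

The next proof adapts the total variance argument of \citet{AMK13}.

\begin{proposition}\label{p:nd}
    Fix $\Delta \in (0,1]$. If BVI is run with $\varepsilon = \Delta/(10\sqrt\Lambda)$ and $N \geq L \ln (2/\Delta)$, then $v_{\hat\sigma} \geq \hat w \geq v^* - \Delta L$ with probability at least $1-\delta$. The number of shocks is
    \begin{equation*}
        O \left( \frac{\Lambda}{\Delta^2} \, \ln^3 \frac{2L}{\Delta} \, \ln \frac{2L|\Gsf|}{\Delta\delta} \right).
    \end{equation*}
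\end{proposition}

\begin{proof}
    Let $\sigma$ be optimal, with reward vector $r_\sigma$ and transition matrix $P$. Let $u$ be the fixed point of the contraction that sends $v$ to $x \mapsto B_\varepsilon(x,\sigma(x),v,P_{x,\sigma(x)})$. Since $u$ is a subsolution for both $R_\varepsilon$ and $T_\sigma$, we have $u \leq v_\varepsilon$ and $u \leq v^*$. The infima defining $B_\varepsilon$ are attained, so $u = r_\sigma + Q\varphi(u)$ for a stochastic matrix $Q$ whose rows are within $\varepsilon$ of the rows of $P$.

    Put $c = \min v^*$, $\bar v = v^* - c$ and $f = \varphi(v^*) - \varphi(c)$. Then $0 \leq f \leq \beta \bar v$ and $\bar v \leq \Lambda$. Let $e = |(P-Q)f|$, and let $M = (1-\beta)(I - \beta Q)^{-1}$, which is a stochastic matrix. From
    \begin{equation*}
        v^* - u = (P-Q)f + Q(\varphi(v^*) - \varphi(u)) \leq e + \beta Q(v^* - u)
    \end{equation*}
    we get $v^* - u \leq Ly$, where $y := Me$.

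    Since $\varphi(c) \leq c$, we have $\bar v = r_\sigma + \varphi(c) - c + Pf \leq 1 + e + Qf$. Together with $Qf \geq 0$, this gives $(Qf)^2 \geq \bar v^2 - 2\Lambda(1+e)$. The vector of conditional variances $\nu = Q(f^2) - (Qf)^2$ therefore obeys
    \begin{equation*}
        \nu \leq 2\Lambda(1+e) - (I - \beta Q) \bar v^2,
        \quad \text{and so} \quad
        M\nu \leq 2\Lambda(1+y).
    \end{equation*}
    Let $a = \varepsilon\sqrt\Lambda = \Delta/10$. By Lemma~\ref{l:var} and Jensen's inequality,
    \begin{equation*}
        y \leq 2\varepsilon \sqrt{M\nu} + \varepsilon^2 \Lambda \leq 2a\sqrt{2(1+y)} + a^2 \leq 3a(1 + y/2) + a^2 .
    \end{equation*}
    As $a \leq 1/10$, it follows that $y \leq 4a \leq \Delta/2$. Hence $v_\varepsilon \geq u \geq v^* - \Delta L/2$. Since $\beta^N \leq \Delta/2$, the claim follows from Theorems~\ref{t:main} and~\ref{t:cc}.
\end{proof}

With $\Lambda = L$ and total loss $\gamma = \Delta L$, the sample size is $L^3/\gamma^2$ up to logarithmic factors, for all $\gamma \in (0,L]$. For expected rewards, this is the optimal number of draws per pair in a generative model \citep{AMK13, LWCC24}. Sharing the draws across all pairs therefore raises the worst-case requirement by at most logarithmic factors.

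\subsubsection{An Example: Job Search}

SAA does not have this property. Let $L \geq 8$ be an integer, let $\beta = 1 - 1/L$ and $\varphi(t) = \beta t$, and let $\xi$ be uniform on $\{1, \ldots, L^2\}$. An unemployed worker, in state $h$, earns nothing and moves to job $c_\xi$. In job $c_z$ she can quit, earning nothing and moving to $h$, or stay and earn $1/2$. If she stays and $\xi = z$, she moves to a bonus state $e_z$, which pays $1$ and leads back to $c_z$. If she stays and $\xi \neq z$, she remains at $c_z$.

\begin{proposition}\label{p:job}
    In this model, if $1 \leq n \leq L/8$, then every SAA policy $\sigma$ has $v_\sigma(h) \leq v^*(h) - L/4$, whatever the sample. For fixed $\Delta$ and $\delta$, BVI achieves $v_{\hat\sigma} \geq v^* - \Delta L$ with probability at least $1-\delta$ from $O(\ln^4 L)$ shocks.
\end{proposition}

\begin{proof}
    By symmetry, all jobs have the same optimal value $c \leq L$. Then $v^*(h) = \beta c \leq c \leq 1 + \beta c = v^*(e_z)$, so we can take $\Lambda = 1$. As $|\Gsf| = 3L^2 + 1$, the second claim follows from Proposition~\ref{p:nd}.

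    If the bonus probability in a job is $p$, the value of staying forever solves $v = 1/2 + \beta[p(1 + \beta v) + (1-p)v]$. Hence
    \begin{equation*}
        v = \frac{L}{2} + \frac{L\beta p}{2(1+\beta p)} \geq \frac{L}{2} + \frac{L \beta p}{4}.
    \end{equation*}
    In the empirical model, each sampled job has $p \geq 1/n \geq 8/L$, and so is worth at least $L/2 + 2\beta$. Quitting is then worth at least $\beta^2(L/2 + 2\beta) \geq L/2 - 1 + 2\beta^3 > L/2$. A job outside the sample has $p = 0$, so it would be worth exactly $L/2$ if staying were optimal. Thus $\sigma$ quits every job outside the sample.

    Under the true law, $v_\sigma(h) \leq (n/L^2) L + \beta^2 v_\sigma(h)$. This gives $v_\sigma(h) \leq n \leq L/8$. On the other hand, $v^*(h) \geq \beta L/2 \geq 7L/16$.
\end{proof}

The SAA worker keeps searching for one of the few jobs that happened to pay a bonus in her data. Her model tells her that every search finds one, whereas in truth almost none does.

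\subsection{Continuous States}\label{ss:cont}

Since $|\Gsf|$ enters only through its logarithm, fine grids need little extra data. Let $\Xsf = [0,1]^D$ with the supremum norm, and let a finite action set $\Asf$ be feasible at every state. Suppose that $r(\cdot,a) \colon \Xsf \to [0,1]$ and $F(\cdot,a,\xi) \colon \Xsf \to \Xsf$ are $1$-Lipschitz for all $a$ and $\xi$. Use either aggregator from Example~\ref{ex:ce}, now acting on bounded Borel functions.

Given $h \in (0,1]$, choose a grid with at most $(2/h)^D$ points and a Borel rounding map $\pi$ with $\|x - \pi(x)\| \leq h$. The \textbf{grid program} has law of motion $\pi \circ F$. Let $u^*$ be its value function. Given a function $w$ and a policy $\sigma$ on the grid, let $y(x)$ be the first grid point that maximizes $w(y) - L\|x-y\|$, and put $\tilde\sigma(x) = \sigma(y(x))$. This is a version of the extremal shift rule of \citet{KS88}.

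\begin{proposition}\label{p:cont}
    In this setting, $u^* \circ \pi \geq v^* - L^2 h$. If $w$ is a subsolution for the grid policy operator of $\sigma$, then $v_{\tilde\sigma} \geq w \circ \pi - L^2 h$.
\end{proposition}

\begin{proof}
    Each Bellman or policy operator $S$ considered here is order preserving and satisfies $S(v+c) = Sv + \beta c$ for constants $c$. Hence $v \leq Sv + c$ implies that $v$ exceeds the fixed point of $S$ by at most $Lc$.

    Since $1 + \beta L = L$, the Bellman operator preserves $L$-Lipschitz functions, and so $v^*$ is $L$-Lipschitz. Rounding the next state therefore changes its Bellman update by at most $\beta L h$. Thus $v^* \leq u^* + \beta L^2 h$ on the grid. Combining this with $v^* \leq v^* \circ \pi + Lh$ gives the first claim.

    For the second, let $\tilde w(x) = \max_y \{ w(y) - L\|x-y\| \}$. Fix $x$, and put $y = y(x)$ and $a = \sigma(y)$. For every $\xi$,
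    \begin{equation*}
        \tilde w(F(x,a,\xi)) \geq w(\pi(F(y,a,\xi))) - L(\|x-y\| + h).
    \end{equation*}
    Since $w$ is a subsolution and $r$ is $1$-Lipschitz,
    \begin{equation*}
        (T_{\tilde\sigma} \tilde w)(x) \geq w(y) - (1 + \beta L)\|x-y\| - \beta L h = \tilde w(x) - \beta L h .
    \end{equation*}
    Hence $v_{\tilde\sigma} \geq \tilde w - \beta L^2 h \geq w \circ \pi - Lh - \beta L^2 h = w \circ \pi - L^2 h$.
\end{proof}

On the event \eqref{eq:main}, Proposition~\ref{p:cont} applies to the output $(\hat w, \hat\sigma)$ of BVI on the grid. So Proposition~\ref{p:q}, and the linear case of Proposition~\ref{p:nd} with $\Lambda = L$, extend to $[0,1]^D$ with an additional loss of $2L^2 h$ and with $\ln |\Gsf| \leq \ln |\Asf| + D \ln (2/h)$. The resulting sample size is linear in $D$ and does not depend on the dimension of the shock.

\section{Conclusion}

For finite, well-posed programs with bounded values, monotonicity in continuation values and in stochastic dominance is enough to learn a policy from one shared sample of shocks. The guarantee compares the learned policy with a robust benchmark. Its sample size is optimal in the worst case up to logarithmic factors, and the horizon enters only through such factors. Solving the empirical model does not achieve this. We do not know whether the factors of $\ln N$ in \eqref{eq:n} can be removed for arbitrary shock spaces.

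\end{document}
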